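# Local minima and alternating projections for cone-constrained singular values in random position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing $\langle u,Av\rangle$ over unit vectors in two convex cones is NP-hard, and so is the special case of finding the maximal angle between the cones. We study these problems when the cones are rotated independently and uniformly at random. For every matrix and every pair of nonzero closed convex cones, the expected number of strict local minima with negative value is at most two. When both cones have large statistical dimension, all these minima are nearly global with high probability. Both results follow from an exact kinematic formula for the critical pairs of polyhedral cones. For polyhedral cones and almost every matrix, we prove that alternating projections converge to a strict local minimum from any prescribed starting point whose first projection is nonzero. Finally, an extrapolated variant finds the maximal angle between two randomly rotated cones in $\mathbb R^n$ to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ projections. This holds with high probability for large $n$, provided that the statistical dimensions are proportional to $n$ and sum to at most $n$.

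**Keywords.** Cone-constrained singular values, maximal angle, local minima, alternating projections, conic intrinsic volumes.

**AMS subject classification.** 15A18, 52A22, 60B20, 90C26

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, and let $P\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^n$ be nonzero closed convex cones. The least singular value of $A$ relative to $(P,Q)$, studied by Seeger and Sossa [2, 3], is

$$\mathrm{SV}(A,P,Q):\qquad \lambda^*=\min\{\langle u,Av\rangle:\ u\in P,\ v\in Q,\ \|u\|=\|v\|=1\}.$$

A feasible pair with value $\sigma=\langle u,Av\rangle$ is *critical* if

$$Av-\sigma u\in P^*\quad\text{and}\quad A^\top u-\sigma v\in Q^*,\tag{1}$$

where the star denotes the dual cone. Every local minimum is critical. For nonnegative orthants, $\lambda^*$ is the least Pareto singular value of $A$. For $A=I$, it is the cosine of the maximal angle between $P$ and $Q$.

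Barbarino, Gillis and Sossa [1] proved that both special cases are NP-hard. The Pareto problem can also have $(2^m-1)(2^n-1)$ critical pairs; see [1, Section 3.2]. Nevertheless, the local methods of [1] often reach the optimal or best known value. One of them accelerates alternating projections, a method used for cones since Tenenhaus [4]. This raises the question of whether difficult instances are typical.

We address it by keeping the matrix and the shapes of the cones arbitrary, and randomizing only their position. Rotating the cones independently amounts to taking $A=UA_0V^\top$, with $A_0$ fixed and $U,V$ independent Haar orthogonal matrices. More generally, we call a random matrix *invariant* if its law is unchanged by multiplication on either side by an orthogonal matrix. Standard Gaussian matrices are invariant. So is a Haar orthogonal matrix $U$, for which $\mathrm{SV}(U,P,Q)$ is the maximal angle problem for $P$ and $UQ$.

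Earlier work on these models mostly concerns the optimal value. The conic kinematic formula gives the probability that the maximal angle equals $\pi$ [5, 6]. Tail bounds are available from tube formulas, for a cone and a random subspace [7] or for Gaussian multilinear forms [9], and from Gaussian comparison inequalities [8]. Gourion and Seeger [10] studied the critical angles of one cone with random generators. On the algorithmic side, Montanari and Richard [11] proved that approximate message passing is asymptotically optimal for nonnegative principal component analysis in spiked Gaussian models. General cones are treated in [12], for the recovery of a planted signal.

**Contribution and outline of the paper.** In Section 2, we compute the mean distribution of the critical pairs for polyhedral cones, when $A$ is invariant with a density or is Haar orthogonal (Theorem 1). The proof averages over rotations that preserve the span of a face. This idea is related to the combinatorial approach to the kinematic formula in [6], and to sign invariance in the analysis of pivoting algorithms [13].

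In Section 3, we allow all closed convex cones and all invariant matrices. We show that there are on average at most two strict local minima with negative value, and we determine the lower tail of $\lambda^*$ within a factor of two (Theorem 2). These minima are nearly global when both statistical dimensions are large (Theorem 3). None of the bounds depends on the number of generators.

In Section 4, we turn to algorithms. For polyhedral cones, plain alternating projections reach a nearly global value with high probability, under the assumptions of Corollary 3. For the angle problem in high dimension, Theorem 5 gives a method whose iteration count is independent of the dimension and which does not require polyhedrality.

**Notation.** We write $\Pi_C$ for the projection onto $C$, $\operatorname{ri}C$ for its relative interior, and $\|\cdot\|$ for the Euclidean and spectral norms. The upper left $k\times\ell$ block of $A$ is $A_{k\ell}$; its norm is zero if $k\ell=0$. The letters $c,C$ denote positive constants, which are absolute in all statements and may change between occurrences.

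Let $F$ be a face of a polyhedral cone $P$, with span $X$, and set $F^\diamond=P^*\cap X^\perp$. This cone is full-dimensional in $X^\perp$. For a standard Gaussian vector $g$, define

$$\mu(F)=\Pr[\Pi_Xg\in F]\ \Pr[\Pi_{X^\perp}g\in F^\diamond]=\Pr[\Pi_Pg\in\operatorname{ri}F].$$

The *intrinsic volumes* $\nu_k(P)=\sum_{\dim F=k}\mu(F)$ form a probability distribution on $\{0,\dots,m\}$. They extend continuously to all closed convex cones, and $\nu_k(P^*)=\nu_{m-k}(P)$. Their mean is the *statistical dimension* $\delta(P)=\mathbb E\|\Pi_Pg\|^2$; see [5, 14].

Throughout, $K$ and $L$ are random integers with laws $\nu(P)$ and $\nu(Q)$, independent of each other and of $A$. We put

$$Z=\|A_{KL}\|,\qquad d=\min\{\delta(P),\delta(Q)\}.$$

## 2 Counting critical pairs

In this section, $P$ and $Q$ are polyhedral, and $A$ follows one of two models:

- **(D)** $A$ is invariant and has a density on $\mathbb R^{m\times n}$;
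- **(O)** $m=n$ and $A$ is Haar orthogonal.

We call a number $s$ *proper* if $s>0$ in model (D), and if $0<s<1$ in model (O). The value $-1$ left out in model (O) is automatically the global minimum.

### 2.1 Faces and compressions

Let $(u,v)$ be feasible. Let $F,G$ be the faces with $u\in\operatorname{ri}F$ and $v\in\operatorname{ri}G$, and let $X,Y$ be their spans. The *compression* of $A$ is the map $B=\Pi_XA|_Y$ from $Y$ to $X$.

A vector of $P^*$ orthogonal to $u$ is orthogonal to $X$. Hence, by (1), the pair is critical with value $-s$ if and only if

$$Bv=-su,\qquad B^\top u=-sv,\qquad p:=Av+su\in F^\diamond,\qquad q:=A^\top u+sv\in G^\diamond.\tag{2}$$

We call it *strictly complementary* if $p\in\operatorname{ri}F^\diamond$ and $q\in\operatorname{ri}G^\diamond$.

**Lemma 1.** *Let $(u,v)$ be critical with value $-s<0$. If it is a local minimum, then $s=\|B\|$. Conversely, if it is strictly complementary and $s=\|B\|$ is a simple singular value, then it is a strict local minimum.*

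*Proof.* Suppose that $s<\|B\|$. Take unit singular vectors $a,b$ with $Bb=-\|B\|a$. Then $a\perp u$ and $b\perp v$. For small $\theta\ne0$, the pair $(u\cos\theta+a\sin\theta,\ v\cos\theta+b\sin\theta)$ is feasible and has value $-s\cos^2\theta-\|B\|\sin^2\theta<-s$.

For the converse, let $(u+a,v+b)$ be feasible, and put

$$\rho^2=\|a\|^2+\|b\|^2,\qquad \tau=\|\Pi_{X^\perp}a\|+\|\Pi_{Y^\perp}b\|.$$

Since $\langle a,u\rangle=-\|a\|^2/2$ and $\langle b,v\rangle=-\|b\|^2/2$,

$$\langle u+a,A(v+b)\rangle+s=\langle p,u+a\rangle+\langle q,v+b\rangle+\Big(\langle a,Ab\rangle+\frac s2\rho^2\Big).$$

By strict complementarity, the first two terms sum to at least $c_1\tau$ for some $c_1>0$. The quadratic form in parentheses is positive definite on $(X\cap u^\perp)\times(Y\cap v^\perp)$, and $(a,b)$ is within $\tau+\rho^2$ of this subspace. The right-hand side is therefore at least $c_1\tau+c_2\rho^2-c_3\rho(\tau+\rho^2)$, with $c_2>0$. This is positive for small $\rho>0$. ∎

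**Lemma 2.** *Fix subspaces $X,Y$ of dimensions $k,\ell\ge1$. Set $r=\min\{k,\ell\}$ in model (D) and $r=\min\{k,\ell,n-k,n-\ell\}$ in model (O). Almost surely:*

1. *$B$ has exactly $r$ proper singular values $s_1(B)>\dots>s_r(B)$, all simple.*
2. *$\|B\|$ is proper, except in model (O) with $k+\ell>n$, where it equals one.*
3. *If unit vectors satisfy the first two equations of (2) with $s$ proper, then $p\neq0$ unless $X=\mathbb R^m$, and $q\ne0$ unless $Y=\mathbb R^n$.*

*Proof.* In model (D), absolute continuity allows us to assume that $A$ is Gaussian. Then $B$ has full rank and simple nonzero singular values. Moreover, $p=\Pi_{X^\perp}Av$, where $v$ depends only on $B$ and $\Pi_{X^\perp}A$ is independent of $B$. The same argument applies to $q$.

In model (O), the singular values of $B$ are the cosines of the principal angles between $X$ and the random subspace $AY$. The first two assertions are the classical description of these angles by the Jacobi ensemble; see [15]. The third follows from $\|p\|^2=\|q\|^2=1-s^2$. ∎

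### 2.2 A kinematic formula

A critical pair has *type* $(k,\ell,j)$ if its faces have dimensions $k,\ell$ and its value is $-s_j(B)$. Let $\mathbf s(B)$ be the list of proper singular values of $B$.

**Theorem 1.** *Let $P,Q$ be polyhedral and let $A$ follow model (D) or (O). For $k,\ell\geq1$, $1\le j\le r$, and every nonnegative measurable function $\varphi$,*

$$\mathbb E\sum_{(u,v)\text{ of type }(k,\ell,j)}\varphi(\mathbf s(B))=2\,\nu_k(P)\,\nu_\ell(Q)\ \mathbb E\,\varphi(\mathbf s(A_{k\ell})).\tag{3}$$

*Almost surely, the critical pairs with value $-s$, $s$ proper, are finite in number and strictly complementary.*

*Proof.* Fix faces $F,G$ of dimensions $k,\ell$. By Lemma 2, the first two equations of (2) with $s=s_j(B)$ have exactly two solutions in unit vectors, $(u,v)$ and $(-u,-v)$. Call them the candidates.

Let $U$ be Haar distributed on $O(X)\times O(X^\perp)$ and $V$ on $O(Y)\times O(Y^\perp)$, independently of each other and of $A$. Replacing $A$ by $UAV^\top$ preserves its law and the list $\mathbf s(B)$. It replaces the data $(u,p,v,q)$ of a candidate by $(Uu,Up,Vv,Vq)$.

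Given $A$, these four vectors are independent. By Lemma 2, each is uniform on a sphere of positive radius in $X$, $X^\perp$, $Y$ or $Y^\perp$, respectively, unless that space is zero. In the latter case the corresponding condition in (2) is void. Thus each candidate becomes a critical pair with faces $F,G$ with probability $\mu(F)\mu(G)$. The probability that one of the four vectors lies on the relative boundary of its cone is zero.

The faces $F,G$ therefore contribute $2\mu(F)\mu(G)\,\mathbb E\varphi(\mathbf s(B))$ to (3). By invariance, $\mathbf s(B)$ has the law of $\mathbf s(A_{k\ell})$. Summing over the finitely many faces proves all the assertions. ∎

Taking $\varphi=1$ shows that the expected number of these critical pairs is at most $2\,\mathbb E\min\{K,L\}\le2d$. Taking $j=1$ and using Lemmas 1 and 2 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, for every Borel set $I$ of proper numbers,*

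$$\mathbb E\,\#\{\text{local minima with value in }-I\}=2\Pr[Z\in I].$$

*Almost surely, all these local minima are strict.*

For example, the Pareto problem for a Gaussian matrix has on average exactly $2(1-2^{-m})(1-2^{-n})$ local minima with negative value.

## 3 Local minima for arbitrary convex cones

In this section, we remove the polyhedrality and density assumptions, and then compare local and global values.

### 3.1 The number of local minima and the law of the optimum

**Theorem 2.** *Let $P,Q$ be nonzero closed convex cones and let $A$ be invariant.*

*(a) The expected number of strict local minima with negative value is at most two.*

*(b) For every $t\ge0$,*

$$\Pr[Z>t]\ \le\ \Pr[\lambda^*<-t]\ \le\ 2\Pr[Z>t].$$

*(c) For every $t>0$, the probability that some strict local minimum has value in $(-t,0)$ is at most $2\Pr[Z<t]$.*

In (a) and (c), the proof bounds the outer expectation and outer probability, so measurability plays no role.

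*Proof.* First let the cones be polyhedral and let $A$ follow model (D). Corollary 1 gives (a), (c), and the upper bound in (b).

For the lower bound, fix $t>0$. Take standard Gaussian vectors $h,h'$, independent of each other and of $A$, and define

$$\Phi(u,v)=\tfrac t2\big(\|u\|^2+\|v\|^2\big)+\langle u,Av\rangle+\langle h,u\rangle+\langle h',v\rangle .$$

If $\lambda^*>-t$, then $\Phi$ is coercive on $P\times Q$. It has a minimizer in $\operatorname{ri}F\times\operatorname{ri}G$ for some faces $F,G$, possibly equal to $\{0\}$. Second-order optimality gives $\|B\|\le t$, and equality has probability zero.

Fix $F,G$. On the event $\|B\|<t$, the function $\Phi$ has exactly one stationary point $(u,v)$ on $X\times Y$. For it to be the minimizer above, we need

$$u\in F,\qquad \Pi_{X^\perp}(Av+h)\in F^\diamond,\qquad v\in G,\qquad \Pi_{Y^\perp}(A^\top u+h')\in G^\diamond.$$

Each of these four vectors is almost surely nonzero unless its space is zero. Apply the rotations from the proof of Theorem 1 to $(A,h,h')$. The event $\|B\|<t$ and the four conditions then hold together with probability $\mu(F)\mu(G)\Pr[\|B\|<t]$. Summing over the faces gives

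$$\Pr[\lambda^*>-t]\le\Pr[Z<t].$$

Taking complements, and then limits from the right in $t$, proves the lower bound in (b).

In general, choose polyhedral cones $P_i\subseteq P$ and $Q_i\subseteq Q$ whose sets of unit vectors converge to those of $P$ and $Q$ in the Hausdorff metric. Put $A_i=A+\Gamma/i$, with $\Gamma$ an independent standard Gaussian matrix. Then $A_i$ follows model (D), the optimal values converge almost surely to $\lambda^*$, and the corresponding variables $Z_i$ converge in law to $Z$. Thus (b) holds at all positive continuity points of the two distributions. It holds for every $t\ge0$ by right continuity.

Now take finitely many strict local minima of the original problem, with negative values. Surround them by disjoint closed balls in which they are the unique minimizers. By compactness, the minimizers of the $i$th problem in these balls converge to the centers. For large $i$, they are therefore distinct local minima of the $i$th problem, and their values converge to the original values. Fatou's lemma gives (a). It also gives (c) at continuity points of the law of $Z$, and limits from the left give (c) for every $t>0$. ∎

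**Remark 1** (Sharpness). For Gaussian matrices, equality holds in (a) and in the lower bound of (b) when both cones are subspaces. Equality holds in the upper bound of (b) when both are rays.

### 3.2 Local minima are nearly global

We use two known concentration inequalities. First, by McCoy and Tropp [14],

$$\Pr\big[|K-\delta(P)|\ge\eta\,\delta(P)\big]\le2e^{-c\eta^2\delta(P)},\qquad 0<\eta\le1.\tag{4}$$

Second, consider a function of independent Haar matrices in $SO(m)$ and $SO(n)$ that is $1$-Lipschitz in each argument for the Frobenius norm. It deviates from its mean by more than $\eta$ with probability at most $Ce^{-c\eta^2\min\{m,n\}}$ [16, Chapter 5].

**Theorem 3.** *Let $P,Q$ be nonzero closed convex cones, let $A_0\neq0$, and let $A=UA_0V^\top$ with $U,V$ independent Haar orthogonal matrices. Set*

$$\omega=\big(\mathbb E\|A_{k_0\ell_0}\|^2\big)^{1/2},\qquad k_0=\lceil\delta(P)\rceil,\quad \ell_0=\lceil\delta(Q)\rceil .$$

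*For $0<\varepsilon\le1$, the following holds with probability at least $1-Ce^{-c\varepsilon^2d}$. The optimal value $\lambda^*$, and the value of every strict local minimum with negative value, are within $\varepsilon\|A_0\|$ of $-\omega$.*

*Proof.* Normalize $\|A_0\|=1$. By enlarging $C$, we may assume that $\varepsilon^2d$ exceeds any given constant.

Let $\omega_{k\ell}^2=\mathbb E\|A_{k\ell}\|^2\le1$. This quantity is nondecreasing in $k$. If $a_1,a_2,\dots$ are the rows of $A$ restricted to the first $\ell$ columns, then

$$\frac{\omega_{k\ell}^2}{k}=\mathbb E\Big\|\frac1k\sum_{i\le k}a_ia_i^\top\Big\|.$$

The rows are exchangeable, and an average of $k+1$ terms is the average of its $k$-term subaverages. By convexity, $\omega_{k\ell}^2/k$ is nonincreasing in $k$. The same statements hold for $\ell$. Consequently, for $0<\eta<1$,

$$k'/k,\ \ell'/\ell\in[1-\eta,1+\eta]\quad\Longrightarrow\quad|\omega_{k'\ell'}-\omega_{k\ell}|\le\eta.\tag{5}$$

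The norm $\|A_{k\ell}\|$ is $1$-Lipschitz in $U$ and in $V$. It is unchanged when a row of either matrix changes sign, so we may sample them in $SO(m)$ and $SO(n)$. Its mean differs from $\omega_{k\ell}$ by at most its standard deviation, which is $O(d^{-1/2})$ because $d\le\min\{m,n\}$. Hence

$$\Pr\big[\,\big|\|A_{k\ell}\|-\omega_{k\ell}\big|\ge\varepsilon/2\,\big]\le Ce^{-c\varepsilon^2d}.$$

Combine this with (4), (5), and the fact that $A_{11}\neq0$ almost surely. We obtain

$$\Pr\big[\,|Z-\omega|\ge\varepsilon\ \text{ or }\ Z=0\,\big]\le Ce^{-c\varepsilon^2d}.\tag{6}$$

It remains to apply Theorem 2 with $t=\omega+\varepsilon$ and $t=\max\{\omega-\varepsilon,0\}$. ∎

### 3.3 The maximal angle

For cones in $\mathbb R^n$, define $\alpha,\beta\in(0,\pi/2]$ by

$$\delta(P)=n\sin^2\alpha,\qquad\delta(Q)=n\sin^2\beta,\qquad\text{and set}\qquad\Theta=\min\Big\{\pi,\ \frac\pi2+\alpha+\beta\Big\}.$$

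**Corollary 2.** *For $A_0=I$, Theorem 3 and estimate (6) hold with $\omega$ replaced by $-\cos\Theta$. In particular, the maximal angle between $P$ and $UQ$ is $\Theta+o(1)$ in probability as $d\to\infty$.*

*Proof.* It suffices to show that $\omega=-\cos\Theta+O(d^{-1/2})$. Since $\omega$ depends on the cones only through their statistical dimensions, we can evaluate it on circular cones.

Consider the circular cone of half-angle $\alpha$. If a unit vector makes an angle $\gamma$ with the axis, its projection has squared norm $\psi(\gamma-\alpha)$. Here $\psi(x)$ equals $1$ for $x\le0$, $\cos^2x$ for $0\le x\le\pi/2$, and $0$ for $x\ge\pi/2$. The function $\psi$ has a Lipschitz derivative. For a uniform unit vector, $\gamma$ is symmetric about $\pi/2$ and has variance $O(1/n)$. The statistical dimension of the cone is thus $n\sin^2\alpha+O(1)$, uniformly in $\alpha$, as in [5].

By (5), replacing $P,Q$ by circular cones of half-angles $\alpha,\beta$ changes $\omega$ by $O(1/d)$. Their maximal angle is $\min\{\pi,\gamma+\alpha+\beta\}$, where $\gamma$ is now the angle between their axes. With probability at least $3/4$, this is $\Theta+O(n^{-1/2})$. By Theorem 3, with probability at least $3/4$, its cosine is $-\omega+O(d^{-1/2})$. The two events intersect, which proves the claim. ∎

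## 4 Algorithms

In this section, we analyze two methods that access the cones only through projections.

### 4.1 Alternating projections

**Algorithm 1.** Given a unit vector $v_0\in Q$, compute for $i\ge1$

$$u_i=\frac{\Pi_P(-Av_{i-1})}{\|\Pi_P(-Av_{i-1})\|},\qquad v_i=\frac{\Pi_Q(-A^\top u_i)}{\|\Pi_Q(-A^\top u_i)\|}.$$

This is the alternating method of [1] without extrapolation. Call $v_0$ *admissible* if $\Pi_P(-Av_0)\ne0$. We allow the starting point to be chosen, depending on $A$, from a countable set $\mathcal V$ of unit vectors of $Q$ fixed in advance. For example, $\mathcal V$ may consist of the generators of $Q$. One of them is admissible whenever $\lambda^*<0$, and the case $\lambda^*\geq0$ is easy [1, Proposition 1].

To use Section 3, we must exclude convergence to saddle points. The usual stable manifold argument [17] does not apply, because a projection can map an open set into a set of measure zero. We use the genericity of $A$ instead.

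**Lemma 3.** *Fix nonzero subspaces $X,Y$ and a polynomial map $w:\mathbb R^{m\times n}\to\mathbb R^n$. In models (D) and (O), almost surely $w(A)$ is orthogonal either to all or to none of the right singular vectors of $B$ with proper singular value.*

*Proof.* We may assume $r\ge2$. Let $\mathcal M$ be $\mathbb R^{m\times n}$ or $O(n)$, according to the model. Let $\mathcal Z$ be the set of triples $(A,u,v)$, with $A\in\mathcal M$ and unit vectors $u\in X$, $v\in Y$, such that $Bv=su$ and $B^\top u=sv$ for some proper $s$.

We first check that $\mathcal Z$ is a real analytic manifold of the same dimension as $\mathcal M$. In model (D), fixing $(u,v)$ imposes $k+\ell-2$ independent linear conditions on $A$. Thus $\mathcal Z$ is open in a vector bundle over a product of spheres of total dimension $k+\ell-2$, and its dimension is $mn$.

In model (O), put $\kappa=\sqrt{1-s^2}$. There are unique unit vectors $a\in X^\perp$ and $b\in Y^\perp$ such that $Av=su+\kappa a$ and $A^\top u=sv+\kappa b$. These equations are equivalent to

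$$Av=su+\kappa a,\qquad Ab=\kappa u-sa.\tag{7}$$

The remaining part of $A$ is an arbitrary isometry from $\{v,b\}^\perp$ to $\{u,a\}^\perp$. Hence $\mathcal Z$ is an analytic bundle with base coordinates $(s,u,a,v,b)$ and fiber $O(n-2)$. Its dimension is $2n-3+\binom{n-2}2=\binom n2$.

On each connected component of $\mathcal Z$, the analytic function $\langle w(A),v\rangle$ vanishes either identically or on a null set. The projection $\mathcal Z\to\mathcal M$ maps null sets to null sets, since it is smooth and the dimensions agree. Thus, for almost every $A$, the function vanishes at a triple over $A$ only if it vanishes on the whole component of that triple.

It remains to connect two triples $(A,u,v)$ and $(A,u',v')$ with distinct proper values $s,s'$. We first deform $A$ so that $s'$ moves to $s$ while both pairs of singular vectors stay fixed. In model (D), add a multiple of $u'v'^\top$. In model (O), the planes $\operatorname{span}\{v,b\}$ and $\operatorname{span}\{v',b'\}$ are orthogonal, because $v\perp v'$ and $A^\top u\perp A^\top u'$. We can therefore vary $s'$ in (7) on the second plane alone.

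Once the two values coincide, move along

$$(u\cos\theta+u'\sin\theta,\ v\cos\theta+v'\sin\theta),\qquad0\le\theta\le\pi/2.$$

Then undo the deformation of $A$, keeping the pair $(u',v')$. This path stays in $\mathcal Z$, which completes the proof. ∎

**Theorem 4.** *Let $P,Q$ be polyhedral and let $A$ follow model (D) or (O). Almost surely, the following holds for every admissible $v_0\in\mathcal V$. The values of Algorithm 1 decrease to a limit $-s<0$. If $s$ is proper, the iterates converge linearly to a critical pair of type $(k,\ell,1)$ for some $k,\ell$.*

*In particular, for Lebesgue almost every matrix $A$, Algorithm 1 converges linearly to a strict local minimum from every admissible $v_0\in\mathcal V$.*

*Proof.* Let $a_i,b_i$ be the two denominators in iteration $i$. For a closed convex cone $D$, we have $\langle z,\Pi_Dz\rangle=\|\Pi_Dz\|^2$, and $\langle x,z\rangle\le\langle x,\Pi_Dz\rangle$ for $x\in D$. It follows that

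$$a_i=-\langle u_i,Av_{i-1}\rangle\le b_i\langle v_{i-1},v_i\rangle,\qquad b_i=-\langle u_i,Av_i\rangle\le a_{i+1}\langle u_i,u_{i+1}\rangle .$$

Since $a_1>0$, all iterates are defined, and the sequence $a_1,b_1,a_2,\dots$ increases to a limit $s>0$. The same inequalities show that the differences of consecutive iterates tend to zero.

Every limit point satisfies $su=\Pi_P(-Av)$ and $sv=\Pi_Q(-A^\top u)$. By Moreau's decomposition, it is critical with value $-s$. Suppose that $s$ is proper. Theorem 1 leaves only finitely many possible limit points, so the iterates converge to one strictly complementary pair $(u,v)$.

Let $F,G,X,Y,B$ be attached to this pair. The vector $-Av$ lies in the open set $\operatorname{ri}F-\operatorname{ri}F^\diamond$, on which $\Pi_P=\Pi_X$. The analogous statement holds for $Q$. Hence, for all large $i$,

$$v_{i+1}=\frac{B^\top Bv_i}{\|B^\top Bv_i\|}.\tag{8}$$

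Every projection performed by the algorithm agrees, at its argument, with the projection onto the span of some face. Thus $v_i$ is a positive multiple of

$$w(A)=\Pi_{Y_i}A^\top\Pi_{X_i}A\cdots\Pi_{Y_1}A^\top\Pi_{X_1}Av_0$$

for some finite sequence of such spans. There are countably many polynomial maps of this form. Almost surely, Lemma 3 holds for all of them and all pairs of faces simultaneously.

For large $i$, the vector $v_i$ is not orthogonal to $v$. By Lemma 3, it is not orthogonal to the singular vector of $s_1(B)$ either. The power iteration (8) converges, linearly, to the eigenspace of the largest eigenvalue present in its starting vector. Therefore $s=s_1(B)$.

In model (D), the limit is a strict local minimum by Lemma 1. Taking $A$ Gaussian gives the last assertion. ∎

**Corollary 3.** *Let $P,Q$ be polyhedral. Assume model (D), or model (O) with $\delta(P)+\delta(Q)\le n$. For $0<\varepsilon\le1$, with probability at least $1-Ce^{-c\varepsilon^2d}$, Algorithm 1 satisfies*

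$$\lim_{i\to\infty}\langle u_i,Av_i\rangle\le\lambda^*+\varepsilon\|A\|$$

*simultaneously for all admissible $v_0\in\mathcal V$.*

*Proof.* In model (D), the limit is almost surely a strict local minimum with negative value. Given its singular values, $A$ has the form required in Theorem 3, which we apply with $\varepsilon/2$.

In model (O), there is nothing to prove if the limiting value is $-1$. A limit of type $(k,\ell,1)$ with $k+\ell\le n$ is a strict local minimum, so Theorem 3 applies again.

Suppose that $k+\ell>n$. By (7), the compressions to $(X,Y)$ and to $(X^\perp,Y^\perp)$ have the same proper singular values. By Lemma 2, $s_1(B)$ is the norm of the latter compression. Theorem 1 therefore bounds the expected number of such pairs with $s<1-\varepsilon$ by

$$2\Pr\big[\|A_{n-K,\,n-L}\|<1-\varepsilon\big].$$

The norm here is the variable $Z$ for the dual cones $P^*,Q^*$. Their statistical dimensions are at least $d$ and sum to at least $n$, so their angle $\Theta$ equals $\pi$. Corollary 2 bounds the displayed probability by $Ce^{-c\varepsilon^2d}$. Finally, $s\ge1-\varepsilon$ implies $-s\le\lambda^*+\varepsilon$. ∎

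### 4.2 Alternating projections with extrapolation

Theorem 4 does not bound the number of iterations before (8) takes effect. For the angle problem, a suitable extrapolation gives an explicit bound, also for nonpolyhedral cones. Let $\alpha,\beta$ be as in Section 3.3.

**Algorithm 2.** Given the cones $P$ and $UQ$, draw a uniform unit vector $z_1$. For $j=1,\dots,T$, compute

$$x_j=\Pi_Pz_j,\qquad w_j=\frac{x_j-\sin^2\!\alpha\ z_j}{\sin\alpha\cos\alpha},\qquad y_j=\Pi_{-UQ}\,w_j,\qquad z_{j+1}=\frac{y_j-\sin^2\!\beta\ w_j}{\sin\beta\cos\beta}.$$

Return the directions of $u=\sum_jx_j\in P$ and $v=-\sum_jy_j\in UQ$.

Up to scaling, $w_j$ is the extrapolated point $x_j+\tan^2\!\alpha\,(x_j-z_j)$. The coefficient makes the update divergence-free on average, a device from orthogonal and vector approximate message passing [18, 19]. The conditioning argument below also comes from that literature, following Bolthausen [20].

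**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $P,Q\subseteq\mathbb R^n$ be closed convex cones with $\alpha,\beta\ge\varepsilon$ and $\delta(P)+\delta(Q)\le n$. Let $U$ be Haar orthogonal. With probability at least $1-\varepsilon$, Algorithm 2 with $T=\lceil200/\varepsilon^2\rceil$ returns a pair whose angle is within $\varepsilon$ of the maximal angle between $P$ and $UQ$.*

The proof uses the following property of an arbitrary cone.

**Lemma 4.** *Let $a=\delta(P)/n\in(0,1)$ and $f(z)=(\Pi_Pz-az)/\sqrt{a(1-a)}$. Let $\xi,\xi'$ be jointly Gaussian, each with law $N(0,I/n)$, and with cross-covariance $\rho I/n$. Then*

$$\mathbb E\langle\xi',f(\xi)\rangle=0,\qquad\mathbb E\|f(\xi)\|^2=1,\qquad\mathbb E\langle f(\xi),f(\xi')\rangle\ge\rho.$$

*Proof.* The two equalities follow from $\mathbb E[\xi'\mid\xi]=\rho\xi$ and $\mathbb E\langle\xi,\Pi_P\xi\rangle=\mathbb E\|\Pi_P\xi\|^2=a$.

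The Jacobian $J$ of $\Pi_P$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}J=na$. Let $c_i$ be the squared $L^2$ norm of the component of degree $i$ in the Hermite expansion of $f$. Then $\sum_ic_i=1$ and, since $J^2\preceq J$,

$$\sum_i i\,c_i=\frac1n\,\mathbb E\|\nabla f(\xi)\|_F^2=\frac{\mathbb E\operatorname{tr}(J-aI)^2}{na(1-a)}\le1.$$

For $\rho\in[-1,1]$ we have $\rho^i\ge1-i(1-\rho)$. Hence $\mathbb E\langle f(\xi),f(\xi')\rangle=\sum_ic_i\rho^i\ge\rho$. ∎

*Proof of Theorem 5.* Fix $\varepsilon$, and hence $T$. Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$, uniformly over the allowed cones. We write $x\approx y$ if $\|x-y\|=o(1)$.

Let $f$ and $g$ be the maps of Lemma 4 for $P$ and $-Q$. Then $w_j=f(z_j)$ and $z_{j+1}=Ug(U^\top w_j)$. The assumptions give $\alpha+\beta\le\pi/2$ and $\alpha,\beta\in[\varepsilon,\pi/2-\varepsilon]$. In particular, the Lipschitz constants of $f,g$ are bounded in terms of $\varepsilon$.

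*Step 1: a uniform estimate.* Let $\xi_1,\dots,\xi_{T+1},\eta_0,\dots,\eta_T$ be independent vectors with law $N(0,I/n)$. Uniformly over unit vectors $x,x'$ in the span of the $\xi_i$,

$$\langle x',f(x)\rangle=o(1),\qquad\|f(x)\|=1+o(1),\qquad\langle f(x),f(x')\rangle\ge\langle x,x'\rangle-o(1).\tag{9}$$

To see this, first take linear combinations of the $\xi_i$ with fixed unit coefficient vectors. Gaussian concentration of norms, together with polarization, shows that the inner products are within $o(1)$ of their means. Lemma 4 gives these means. The Gram matrix of the $\xi_i$ is $I+o(1)$ and $f$ is Lipschitz, so a finite net in $\mathbb R^{T+1}$ makes the estimates uniform. They persist under $o(1)$ changes of $x,x'$. The same statements hold for $g$ on the span of the $\eta_i$.

*Step 2: revealing the rotation.* Once $U$ has been revealed on a subspace, it is conditionally a Haar isometry between the orthogonal complements of that subspace and its image. The image under $U$ or $U^\top$ of a new orthogonal unit vector can therefore be sampled by projecting a fresh Gaussian vector onto the relevant complement and normalizing. As only $O(T)$ directions are revealed, this changes the Gaussian vector by $o(1)$.

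Set $e_1=z_1=\xi_1/\|\xi_1\|$, and reveal $U^\top e_1\approx\eta_0$. At iteration $j$, the vector $w_j=f(z_j)$ is known. Extend the orthonormal system $e_1,d_1,\dots,d_{j-1},e_j$ by a vector $d_j$ so that its span contains $w_j$, and reveal $U^\top d_j\approx\eta_j$.

Now $U^\top z_{j+1}=g(U^\top w_j)$ is known. Extend the image of the system under $U^\top$ by a unit vector $e'_{j+1}$ so that its span contains $U^\top z_{j+1}$. Reveal $e_{j+1}=Ue'_{j+1}\approx\xi_{j+1}$. If an extension is not forced, choose it by any fixed measurable rule.

*Step 3: the inner products of the iterates.* We show by induction that $z_j$ is within $o(1)$ of a unit vector in $\operatorname{span}\{e_i\}$, and $w_j$ is within $o(1)$ of a unit vector in $\operatorname{span}\{d_i\}$.

The claim holds for $z_1$. If it holds for $z_j$, then (9) gives $\|w_j\|=1+o(1)$ and $\langle w_j,e_i\rangle=o(1)$ for every $i$. This is the claim for $w_j$. Applying (9) to $g$ then gives $\|z_{j+1}\|=1+o(1)$ and $\langle z_{j+1},d_i\rangle=o(1)$, which is the claim for $z_{j+1}$. Since $U^\top z_1\approx\eta_0$, it also gives $\langle z_{j+1},z_1\rangle=o(1)$.

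The last inequality of (9) now yields

$$\langle z_i,z_j\rangle\le\langle w_i,w_j\rangle+o(1)\le\langle z_{i+1},z_{j+1}\rangle+o(1).\tag{10}$$

Iterating (10) from $\langle z_1,z_j\rangle=o(1)$, $j>1$, shows that $\langle z_i,z_j\rangle\ge-o(1)$ for all $i,j$.

*Step 4: averaging.* Put $\bar z=\sum_{j\le T}z_j$, $\bar w=\sum_{j\le T}w_j$ and $\bar z'=\sum_{j\le T}z_{j+1}$. Up to $o(1)$ errors, Step 3 gives

$$\sqrt T\le\|\bar z\|\le\|\bar w\|\le\|\bar z'\|,\qquad\|\bar z'-\bar z\|=\sqrt2,\qquad\langle\bar z,\bar w\rangle=0.$$

By the definition of the algorithm,

$$\frac u{\sin\alpha}=\sin\alpha\ \bar z+\cos\alpha\ \bar w,\qquad\frac{-v}{\sin\beta}=\cos\beta\ \bar z'+\sin\beta\ \bar w.$$

Replace both $\bar z$ and $\bar z'$ on the right by $(\|\bar w\|/\|\bar z\|)\,\bar z$. Up to $o(1)$, this moves the two vectors by at most $\sqrt2$ and $2\sqrt2$. The new vectors have norm $\|\bar w\|$ and form the angle $\pi/2-\alpha-\beta$, again up to $o(1)$. Using $\arcsin x\le\pi x/2$, we obtain

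$$\angle(u,v)\ge\frac\pi2+\alpha+\beta-\frac7{\sqrt T}-o(1).$$

Since $d\ge n\sin^2\varepsilon$, Corollary 2 shows that the maximal angle is $\pi/2+\alpha+\beta+o(1)$. As $7/\sqrt T<\varepsilon/2$, the theorem follows. ∎

**Remark 2** (The other regime). If $\delta(P)+\delta(Q)-n$ is much larger than $\sqrt n$, the maximal angle equals $\pi$ with high probability [5]. For polyhedral cones, this case is solved by the convex preprocessing step of [1, Section 4.1].

## 5 Conclusion

Whatever the shapes of the cones, a uniformly random position leaves on average at most two strict local minima with negative value. When the statistical dimensions are large, these minima are nearly optimal, and projection methods reach nearly optimal values under the assumptions of Section 4.

These statements concern most positions of the cones. They do not certify optimality on a given instance, and they do not apply to a prescribed position such as that of the positive semidefinite and nonnegative matrix cones. Two questions remain open. The first is whether plain alternating projections admit a dimension-free iteration bound in random position. The second is whether the exact global minimum can be found there in polynomial time with high probability.
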